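# A One-Tableau Proof of the Polyhedral Decomposition Theorem

Claude

*Autonomous unpublished manuscript*

Akgül proved that a given point of a polyhedron $P=\{x\in\mathbb R^n: Ax\le b\}$, $n\ge1$, can be expressed through at most $n+1$ vertices and $n$ extreme rays in at most $n(2n+1)$ simplex pivots. We give a shorter proof, based on a single tableau that loses one column per round. It needs no objective function, never examines the set of tight constraints, and makes no distinction between bounded and unbounded polyhedra. It yields at most $n+1$ terms in all, in at most $(n+1)(n+2)/2$ pivots. When $P$ has no vertex we follow Akgül's convention: vertices and extreme rays are those of the section of $P$ orthogonal to its lineality space, and vectors of that space also count as rays.

---

Let $A$ be a real $m\times n$ matrix with $n\ge1$, and suppose for the moment that $P=\{x: Ax\le b\}$ has a vertex. By the decomposition theorem of Minkowski, Motzkin, and Goldman [4], every $\bar x\in P$ has the form

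$$\bar x=\sum_{i=1}^{p}\alpha_i x^i+\sum_{j=1}^{s}\beta_j q^j,\qquad \sum_{i=1}^p\alpha_i=1,\quad \alpha\ge0,\quad\beta\ge0, \tag{1}$$

with vertices $x^i$ of $P$ and extreme rays $q^j$ of the recession cone $R=\{q: Aq\le0\}$. Grötschel, Lovász, and Schrijver [5] computed (1) for polytopes by the ellipsoid method. Akgül [1] showed that $n(2n+1)$ simplex pivots suffice to obtain it with $p\le n+1$ and $s\le n$. His proof tracks the smallest face containing the current point, builds an objective function to keep each new vertex in that face, and recovers the weights from a recursion. On meeting an unbounded direction, it starts again on a cross-section of $R$. Another constructive proof is due to Sherali [9].

The shortest earlier arguments known to us descend from Rockafellar's theorem on elementary vectors [8]. Müller and Regensburger [6, Theorem 3] argue by induction on the support. They use one reduction step both to reach a support-minimal vector and to subtract it, and pass to polyhedra by homogenization; they do not count operations. In Onn's algorithmic version [7, Lemma 2.1], the direction of each reduction comes from a search for a matroid circuit. Dadush et al. [2, Lemma A.11] also track supports, and obtain a strongly polynomial decomposition for polytopes in standard form. To reach Akgül's theorem from such arguments, one must still supply the directions within the pivot budget, identify the support-minimal vectors with vertices and rays, and deal with lines in $P$.

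We keep the plan common to these works: find an extreme vector, subtract as much of it as possible, and repeat. We also borrow homogenization, the double use of one step, and, from [5], the idea of imposing one new equation per round. The simplification comes from performing the subtraction as a pivot, in the very tableau that the search leaves behind, and then deleting the pivot column. A single invariant now gives feasibility, extremality, termination, the number of terms, and the number of pivots. Supports, smallest faces, and circuit searches drop out of the argument, and so does any need to show that a step is positive.

Let $L=\{v: Av=0\}$ be the lineality space. A nonempty $P$ has a vertex exactly when $L=\{0\}$.

**THEOREM:** Given $\bar x\in P$, at most $(n+1)(n+2)/2$ simplex pivots produce a representation (1) with $p\ge1$ and $p+s\le n+1$. If $L=\{0\}$, the $x^i$ are vertices of $P$ and the $q^j$ are extreme rays of $R$. In general, the $x^i$ are vertices of $P\cap L^\perp$, and each $q^j$ is an extreme ray of $R\cap L^\perp$ or a vector of $L$.

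This contains the theorem of [1], including its reading (38)–(42) for polyhedra without vertices. Indeed, $p\le n+1$, $s\le n$, and

$$n(2n+1)-\tfrac12(n+1)(n+2)=\tfrac12(n-1)(3n+2)\ge0 .$$

Section 1 describes the pivot, and Section 2 uses it to find one extreme vector. Section 3 proves the theorem for $L=\{0\}$, and Section 4 removes that assumption. The rows of $A$ are $a_1,\dots,a_m$. The symbols $a_i$, $h_i$, $h$, and $h'$ denote row vectors; all other vectors are columns.

## 1. PRELIMINARIES

We assume $L=\{0\}$ until Section 4. Recall that a point of $P$ is a *vertex* if it is the only solution of some subsystem $a_ix=b_i$, $i\in J$. A nonzero vector of $R$ is an *extreme ray* if it spans the solution space of some subsystem $a_ix=0$, $i\in J$.

For $y=(x,\lambda)\in\mathbb R^{n+1}$ put

$$h_0y=\lambda,\qquad h_iy=\lambda b_i-a_ix\quad(1\le i\le m).$$

Let $H$ be the matrix with rows $h_0,\dots,h_m$, and let $C=\{y: Hy\ge0\}$. Then $(\bar x,1)\in C$ and $\ker H=L\times\{0\}$. A *flat* is the solution space of a subsystem $h_iy=0$, $i\in J$, where $J$ may be empty. A nonzero vector of $C$ is *extreme* if it spans a flat.

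**LEMMA 1:** Let $(x,\lambda)$ be extreme. If $\lambda>0$, then $x/\lambda$ is a vertex of $P$. If $\lambda=0$, then $x$ is an extreme ray of $R$.

**PROOF:** Membership in $P$ or $R$ follows from $(x,\lambda)\in C$. Let $J$ define the line spanned by $(x,\lambda)$. If $\lambda>0$, then $0\notin J$, and $u$ solves $a_iu=b_i$, $i\in J$, exactly when $(u,1)$ is on this line, that is, when $u=x/\lambda$. If $\lambda=0$, then $u$ solves $a_iu=0$, $i\in J\setminus\{0\}$, exactly when $(u,0)$ is on the line, that is, when $u$ is a multiple of $x$. ■

A *tableau* is a list of linearly independent vectors of $\mathbb R^{n+1}$, called its *columns*. Each column $u$ is stored together with $Hu$.

A *pivot on a column $w$ at a point $y\in C$* is the following operation. Since $Hw\ne0$, we can make some entry of $Hw$ positive, replacing $w$ by $-w$ if $Hw\le0$. Choose a row $h$ of $H$ that attains the minimum in the ratio test

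$$t=\min\left\{\frac{h_iy}{h_iw}: h_iw>0\right\}\ge0. \tag{2}$$

Then apply the map

$$u\mapsto u-\frac{hu}{hw}\,w \tag{3}$$

to $y$ and to every column other than $w$. In particular, $y$ becomes $y-tw$.

**LEMMA 2:** A pivot preserves the independence and the span of the columns. Suppose that a set $S$ of columns containing $w$ is a basis of a flat $V$, and that $y\in C\cap V$. After the pivot on $w$ at $y$, the other columns of $S$ are a basis of a flat $V'$, and the new point lies in $C\cap V'$.

**PROOF:** Subtracting multiples of $w$ from the other columns preserves independence and span. Since $hw\ne0$, the flat $V'=\{u\in V: hu=0\}$ has dimension $|S|-1$. The map (3) sends $V$ into $V'$. Hence $V'$ contains the new point and the $|S|-1$ updated columns, which therefore form a basis of it. Finally, $h'(y-tw)\ge0$ for every row $h'$ of $H$: by (2) if $h'w>0$, and because $t\ge0$ otherwise. ■

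**REMARK:** This is the ordinary pivot on the condensed simplex tableau for the slack variables $Hy$. The slack $hy$ becomes nonbasic in place of the variable belonging to $w$; the scaling of columns is immaterial. As in [1], the current point is carried separately and need not be basic. The system has one more variable and one more inequality than $Ax\le b$, so a pivot takes $O((m+n)n)$ arithmetic operations. All other work below takes no more than this per pivot.

## 2. THE ALGORITHM RAY

- Input: a tableau whose $k$ columns are a basis of a flat $V$, and a nonzero $z\in C\cap V$.
- Assumption: $L=\{0\}$ (removed in Section 4).
- Output: a tableau whose columns are again a basis of $V$, one of them extreme.
- Complexity: $k-1$ pivots.

### Procedure and Justification

Start with a copy $y$ of $z$ and with all columns unmarked. While at least two columns are unmarked, choose an unmarked column $w$ that is not a multiple of $y$, pivot on $w$ at $y$, and mark $w$.

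Such a column exists, since two independent vectors cannot both be multiples of $y$. The choice ensures that $y-tw\ne0$, so $y$ never vanishes. By Lemma 2, the unmarked columns always form a basis of a flat containing $y$, and $y$ stays in $C$.

After $k-1$ pivots this flat is a line, so $y$ is extreme. Rescale the last unmarked column to equal $y$, and erase the marks. By the first assertion of Lemma 2, the $k$ columns are still a basis of $V$.

### Remarks

1. Reaching an extreme solution from a feasible one by pivoting is classical [3]. RAY is the algorithm VERTEX of [1], applied to a cone, with the objective function removed and with a rule that avoids the origin.
2. Ties and zero steps in (2) need no attention, because every pivot marks a column.

## 3. THE MAIN ALGORITHM

Start with $z=(\bar x,1)$ and with the $n+1$ unit vectors as columns. While $z\ne0$, perform the following round.

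1. Call RAY to obtain an extreme column $g$.
2. Pivot on $g$ at $z$, so that $z$ becomes $z-tg$.
3. Record the term $tg$ and delete the column $g$.

No change of sign occurs in step 2, since $Hg\ge0$ and $Hg\ne0$.

At the start, the columns are a basis of a flat containing $z$, and $z\in C$. Step 1 preserves this property. So do steps 2 and 3 together, by Lemma 2 with $S$ the set of all columns.

A round that begins with $k$ columns uses $k$ pivots and leaves $k-1$ columns. If no column is left, the flat is $\{0\}$ and $z=0$. There are therefore at most $n+1$ rounds, and the number of pivots is at most

$$(n+1)+n+\dots+1=\tfrac12(n+1)(n+2).$$

The recorded terms are nonnegative multiples of extreme vectors, and they add up to $(\bar x,1)$. Discard those that are zero. By Lemma 1, each remaining term is either $\alpha_i(x^i,1)$, with $\alpha_i>0$ and $x^i$ a vertex, or $\beta_j(q^j,0)$, with $\beta_j>0$ and $q^j$ an extreme ray. Thus

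$$(\bar x,1)=\sum_{i=1}^p\alpha_i(x^i,1)+\sum_{j=1}^s\beta_j(q^j,0),\qquad p+s\le n+1. \tag{4}$$

The last coordinate gives $\sum\alpha_i=1$, hence $p\ge1$, and the other coordinates give (1). The theorem is proved for $L=\{0\}$, whether or not $P$ is bounded. ■

**REMARK:** The vector $g$ need not lie in the smallest face of $C$ containing $z$. For $P=[0,1]$ and $\bar x=1$, RAY may return $g=(0,1)$, which represents the vertex $0$. Then $t=0$, but the pivot turns the other column into $(1,1)$, and the next round finishes. Progress is measured by columns alone, which is why the control of faces in [1] and of supports in [6,7] can be omitted.

## 4. THE CASE WITHOUT VERTICES

Now let $L$ be arbitrary, and write $\hat L=\ker H=L\times\{0\}$. The ratio test (2) is unavailable only when the pivot column $w$ lies in $\hat L$. In that event we use a device from [1]: append the row $w^T$ to the tableau and pivot on it. In other words, apply (3) with $h=w^T$, so that $t=w^Ty/w^Tw$.

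Accordingly, a flat may now be defined by equations

$$h_iu=0\quad(i\in J),\qquad w^Tu=0\quad(w\in N), \tag{5}$$

where $N$ is any subset of $\hat L$. Lemma 2 holds for the new pivots as well, since $hw\ne0$ and $H(y-tw)=Hy$. Hence both algorithms run as before, with the same counts. They write $(\bar x,1)$ as a sum of at most $n+1$ terms $tg$, where each $g\in C$ spans a line of the form (5). It remains to identify these terms.

If $g\in\hat L$, then $tg=(q,0)$ with $q\in L$, whatever the sign of $t$. We enter this $q$ in (4) with coefficient $1$.

If $g\notin\hat L$, then $t$ came from (2), so $t\ge0$. Moreover, $N$ spans $\hat L$. Otherwise some nonzero vector of $\hat L$ would be orthogonal to $N$; it would satisfy (5) and so be a multiple of $g$, contrary to $g\notin\hat L$. The line spanned by $g$ is therefore

$$\{u\in L^\perp\times\mathbb R: h_iu=0,\ i\in J\}.$$

Describe $P\cap L^\perp$ by adjoining to $Ax\le b$ the inequalities $\pm v^Tx\le0$, for $v$ in a basis of $L$. (This is needed only for the proof; the algorithm does not form this system.) The enlarged system has lineality space $\{0\}$ and recession cone $R\cap L^\perp$, and the display shows that $g$ is extreme for it. By Lemma 1, $g$ represents a vertex of $P\cap L^\perp$ or an extreme ray of $R\cap L^\perp$. We obtain (4) as before, and the theorem follows in full. ■

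The whole algorithm can thus be stated in one way for every polyhedron. Each round pivots once on every column. All pivots but the last move a copy of $z$, avoiding columns parallel to that copy. The last pivot moves $z$ itself; its step is recorded and its column is deleted.
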